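# How Fast Can Private Maximum Consensus Be? Round–Leakage Trade-offs for I.I.D. Data on Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When every link of a network is tapped, exact maximum consensus must disclose the maximum and its holder. Recent algorithms approach this ideal-world benchmark by slowing down. This paper asks how closely any algorithm can approach it in a given time.

For i.i.d. data with a known continuous distribution, we show that the least excess leakage in $T$ expected rounds is $\Theta(\bar d\ln n/T)$. Here $n$ is the number of nodes, $\bar d$ is their mean distance, and $T$ is at least a constant times the diameter $D$. The same law holds for top-$K$ aggregation when $K\le n/2$ and $T$ is at least a constant times $KD$. The lower bound allows private randomness and unbounded messages.

If one algorithm must serve every i.i.d. distribution on $b$-bit values, we show that error $\delta$ and excess leakage $\delta\ln n$ require $\Omega(2^{(1-\eta)b})$ rounds for small $\delta$, where $\eta\to0$ as $\delta\to0$. Testing the values one by one therefore has essentially the best exponent.

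## I. Introduction

Maximum and top-$K$ consensus are basic tools for leader election, monitoring and resource allocation. Flooding solves both in $D$ rounds, but shows every private value to an eavesdropper. To protect its value, a node should speak only when it is nearly sure that nobody holds a larger one. Becoming sure takes time.

Yu, Gundersen, Heusdens and Li [1], building on [2], identified what cannot be protected from an adversary that combines eavesdropping with passive corruption: the output and the identities of its holders. Their algorithm, based on the primal-dual method of multipliers (PDMM), meets this benchmark if the step size is small and no other node's iterate ever equals its private value. In their experiments, leakage falls with the step size and on denser graphs. This leaves open whether the slowdown is necessary, and which property of the graph matters.

Earlier results on the cost of privacy do not involve a network topology. Perfect privacy requires exponentially many rounds in the input length, both for the two-party identified minimum [3] and for first-price auctions [4]. Measuring the information revealed beyond the output goes back to [5]. The closest trade-offs are those of Ada et al. [7], for deterministic two-party Vickrey auctions under the privacy approximation ratio of [6]. For randomized protocols, Klauck [8] states that inverse-polynomial leakage on all inputs reduces the communication for the identified minimum to a polynomial. Our Corollary 2 contradicts that statement; see Remark 1.

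Our contributions are as follows.

- **A limit for all algorithms.** For continuous i.i.d. data and $K\le n/2$, exact top-$K$ aggregation has excess leakage $\Omega(\bar d\ln n/(T+D))$. For the maximum, coarse accuracy already forces this bound.
- **A matching algorithm.** If the distribution is known and $T\ge308KD$, a descending sweep with private false alarms attains the bound up to an absolute constant on every connected graph.
- **The gap left by PDMM.** For the same data, an accurate $T$-round run of the algorithm of [1] discloses a non-maximal value exactly with probability $\Omega(\bar d/(T+D))$. Its excess leakage is thus infinite.
- **The value of knowing the distribution.** Without this knowledge, excess leakage stays $\Omega(\ln n)$ for some i.i.d. distribution on $b$-bit values unless the number of rounds is exponential in $b$.

### A. Outline and notations

Section II gives the model, Section III the lower bounds, and Section IV the algorithm. Section V concludes, and the appendices contain the proofs.

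Information is measured in nats. We write $\mathrm{KL}$ for relative entropy, $\mathrm{TV}$ for total variation distance, and $H_2$ for binary entropy in bits. The symbols $c,C,\delta_0$ denote positive absolute constants, which may change between statements and are not optimized.

## II. Preliminaries

### A. Distributed algorithms

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph on $n\ge2$ nodes, known to all of them. It has distances $d(i,j)$, diameter $D$ and mean distance
$$\bar d=\frac1{n(n-1)}\sum_{i\ne j}d(i,j).$$
For sets of nodes, $d(A,B)$ is the least distance between their members.

Node $i$ holds a value $S_i$ and private randomness $R_i$, and public randomness is also available. The values are i.i.d. with distribution function $F$. In each synchronous round, a node sends its neighbors arbitrary Borel messages, computed from its value, its private and the public randomness, and the messages received in earlier rounds. Let $\tau$ be the round by which all nodes have halted with an output. The transcript $\Pi$ consists of the public randomness and all messages.

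### B. Adversary model

As in [1], the adversary taps all links and passively corrupts a set $\mathcal V_c$. It observes
$$\mathcal O=(\Pi,\{S_k,R_k\}_{k\in\mathcal V_c}).$$
The *ideal view* $W$ lists the $K$ largest values with their holders. For discrete data we only consider $K=1$, and $W$ then names all holders of the maximum. The benchmark of [1] for an honest node $j$ is $I(S_j;W,\{S_k\}_{k\in\mathcal V_c})$.

### C. Evaluation metrics

**Output accuracy.** An algorithm is *exact* if every node almost surely outputs the $K$ largest values.

For $K=1$ and continuous $F$ we also use a weaker notion. Fix $\theta$ with $F(\theta)=1-1/n$. An algorithm is *coarsely accurate* if, for all nodes $i,k$, the output of $k$ and the maximum lie on different sides of $\theta$ with probability at most $1/500$, given that $i$ holds the maximum. Any iteration that converges in probability to the maximum eventually has this property.

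**Excess leakage.** For continuous data the benchmark is infinite, because each node holds the maximum with positive probability. We therefore measure the information beyond it:
$$\Lambda_j=I(S_j;\Pi\mid W),\qquad \Lambda=\sum_{j\in\mathcal V}\Lambda_j .$$
The quantity $\Lambda_j$ is the excess for every choice of corrupted nodes.

**Lemma 1.** *If $V$ is a function of $\{S_k,R_k\}_{k\ne j}$, then $I(S_j;\Pi\mid W,V)=\Lambda_j$. In particular, for $j\notin\mathcal V_c$,*
$$I(S_j;\mathcal O,W)=I(S_j;W,\{S_k\}_{k\in\mathcal V_c})+\Lambda_j .$$

*Proof.* See Appendix A.

## III. Privacy bounds under a round budget

### A. Known distribution

Our first bound applies even to algorithms designed for the given $F$.

**Theorem 1 (Unavoidable excess leakage).** *Let $F$ be continuous and $1\le K\le n/2$. Every exact top-$K$ algorithm with $\mathbb E\tau\le T$ satisfies*
$$\Lambda\ \ge\ c\,\frac{\bar d\,\ln n}{T+D}.$$
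*For $K=1$, so does every coarsely accurate $T$-round algorithm.*

*Proof.* See Appendix C.

In a *clipping algorithm*, node $i$ broadcasts $\max\{\xi_i^{(t)},S_i\}$ in round $t$, where $\xi_i^{(t)}$ depends only on public randomness and on the messages that $i$ has sent and received. Algorithm 1 of [1] has this form for every step size and every data-independent initialization, since its initialization is sent in the clear.

**Corollary 1.** *Let $F$ be continuous. In a coarsely accurate $T$-round clipping algorithm, some node other than the maximizer broadcasts its own value with probability at least $c\bar d/(T+D)$. Moreover, $\Lambda=\infty$.*

*Proof.* See Appendix C.

Lemma 1 of [1] assumes that this event has probability zero. For continuous i.i.d. data, no accurate run of finite length satisfies that assumption.

### B. Unknown distribution

The algorithm of [1] does not use $F$. For algorithms that must work for every $F$, a much stronger bound holds.

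**Theorem 2 (Distribution-free algorithms).** *Let $K=1$, let the values lie in $\{0,\dots,2^b-1\}$ with $b\ge2$, and let $0<\delta\le\delta_0$. Consider a $T$-round algorithm in which, on every input, each node outputs the maximum with probability at least $1-\delta$. If $\Lambda\le\delta\ln n$ for every $F$, then*
$$T\ \ge\ 2^{(1-H_2(C\sqrt\delta))\,b-2}.\tag{1}$$

**Corollary 2.** *For $n=2$, bound (1) also holds if the condition on $\Lambda$ is replaced by the following one. Whenever $x>y$, the transcripts on inputs $(x,y)$ and $(x,0)$ are within total variation $\delta$, and so are those on $(y,x)$ and $(0,x)$.*

*Proof.* See Appendix D for both statements.

The exponent is optimal as $\delta\to0$. Testing the values in descending order, with one flood per value, takes at most $D2^b$ rounds and has $\Lambda=0$.

### C. Discussion

The idea behind both theorems is clearest for two deterministic nodes at distance $d$. Run the algorithm with both values equal to $0$. Let $\sigma_i(x)$ be the first round in which node $i$ would depart from this run if it held $x$.

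Suppose that node 1 holds $x$ and node 2 holds $y<x$. If $\sigma_2(y)<\sigma_1(x)+d$, node 2 departs before it can hear from node 1, and so reveals that $y\neq0$. The same holds with the roles exchanged. Privacy thus requires the *schedule* $\sigma=\sigma_1+\sigma_2$ to satisfy
$$\sigma(y)\ge\sigma(x)+2d.$$
A schedule with $2T$ values violates this for a fraction of the pairs of order at least $d/T$.

With private randomness there is no first departure, since evidence can be released gradually. Appendix B instead builds a schedule from the time at which a *group* of nodes has released a small multiple of $\ln n$ nats per member. A martingale estimate shows that, until then, the transcript is unlikely to exclude that the group holds the value. The logarithm is related to the $\Omega(\log n)$ information cost of AND in the broadcast model [10].

**Remark 1.** The introduction of [8] (arXiv version) states that the identified minimum of two $b$-bit numbers can be computed with $\mathrm{poly}(b)$ communication and leakage $1/\mathrm{poly}(b)$. Leakage there is the worst-case distance between a player's views on inputs with the same output. After reversing the order of the values, this implies the leakage condition of Corollary 2. Error $1/3$ can be reduced to any small constant by a constant number of repetitions, which multiplies the leakage by a constant. Corollary 2 then gives $2^{\Omega(b)}$ rounds, so the statement cannot hold for all inputs.

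For public-coin protocols this has a short independent check. The schedule above preserves the order of each pair, up to reversal, with high probability. Sending $\sigma(x)$ is then a one-way protocol for comparing $b$-bit numbers with $O(\log T)$ bits, whereas $\Omega(b)$ bits are needed [11].

## IV. Order-based aggregation

In this section $F$ is continuous and known. Put $Y_i=-n\ln F(S_i)$. These variables are exponential with mean $n$, and the largest value has the smallest $Y_i$. Minimum consensus follows by symmetry.

### A. Maximum consensus

#### 1) Proposed approach

All nodes sweep through windows of width $h$, one window per round, and raise an alarm on reaching their value. They do not wait for the previous window to be confirmed empty. Rare false alarms, a one-sided form of randomized response [12], limit what an alarm reveals. Collisions are settled by tree splitting [13].

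The procedure starts from a point $a$ that lies below $Y_j$ for all *active* nodes $j$. The windows are $I_k=(a+(k-1)h,\,a+kh]$. For each window, and each dyadic subinterval $I$ of a window, an active node $j$ has a private coin that equals 1 with probability
$$q=\frac1{2nD}.$$
Node $j$ *flags* $I$ if $Y_j\in I$ or this coin equals 1. Each coin is drawn once per execution of the procedure.

> **Algorithm 1: $\mathrm{Next}(a,h)$.** Start with $k_0=1$.
>
> 1. *Sweep.* In round $t$ of the sweep, each active node that has not yet raised or received an alarm in this sweep examines $I_{k_0+t-1}$. If it flags this window, it floods an alarm stamped $t$. All nodes relay alarms.
> 2. *Synchronize.* Let $t_1$ be the earliest stamp. All nodes know it after round $t_1+D-1$. They end the sweep at that time and discard pending alarms.
> 3. *Check.* Run $\mathrm{Resolve}(I_{k_0+t_1-1})$. If it returns a value, output it. Otherwise increase $k_0$ by $t_1$ and return to Step 1.
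>
> **$\mathrm{Resolve}(I)$.** The active nodes flood their flags for $I$, which takes $D$ rounds.
>
> - With no flag, return "empty".
> - With one flag, its owner $j$ floods its value if $Y_j\in I$, and "empty" otherwise. Return this answer.
> - With several flags, resolve the left half of $I$. If it is empty, resolve the right half. Return the last answer.

For maximum consensus, all nodes are active and $a=0$.

#### 2) Performance analysis

**Theorem 3.** *For $0<h\le1/2$, Algorithm 1 computes the maximum exactly, with*
$$\mathbb E\tau\le 8/h+22D,\qquad \Lambda\le(\bar d+1)\,h\ln(2nD).$$

*Proof.* See Appendix E.

### B. Top-$K$ aggregation

We run $K$ stages with fresh coins. Each stage starts from the $Y$-value found last, and the holders already found are inactive. An early stage can move faster, because any value that it overshoots is likely to be among the top $K$. Stage $s$ uses the width
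$$h_s=\min\{(K-s+1)^2h,\ 1/2\}.$$

**Theorem 4.** *For $K\le n/2$ and $0<h\le1/(11KD)$, this algorithm is exact, with*
$$\mathbb E\tau\le14/h+38KD,\qquad\Lambda\le12(\bar d+1)\,h\ln(2nD).$$

*Proof.* See Appendix E.

### C. Optimality analysis

Let $\Lambda^*(\mathcal G,K,T)$ be the infimum of $\Lambda$ over exact algorithms with $\mathbb E\tau\le T$. Take $h=28/T$ in Theorem 4 and use $\bar d\ge1$ and $\ln(2nD)\le3\ln n$. Together with Theorem 1, this determines the trade-off.

**Corollary 3 (Optimal trade-off).** *For every connected graph, every known continuous $F$, all $1\le K\le n/2$ and all $T\ge308KD$,*
$$c\,\frac{\bar d\ln n}{T}\ \le\ \Lambda^*(\mathcal G,K,T)\ \le\ C\,\frac{\bar d\ln n}{T}.$$

In this range the order of the optimum does not depend on $K$. The table shows how it depends on the topology.

| Topology | Order of $T\Lambda^*$ |
|---|---|
| Complete graph or star | $\ln n$ |
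| Bounded-degree expander | $\ln^2n$ |
| Square grid | $\sqrt n\ln n$ |
| Ring | $n\ln n$ |

The advantage of the complete graph over the ring, observed for PDMM in [1], thus persists for optimal algorithms. For these algorithms, however, it is not a matter of degree. A star is as good as a complete graph up to a constant, while a ring with links to the $\lceil\sqrt n\rceil$ nearest nodes on each side is worse by a factor of order $\sqrt n$. Nor is it a matter of diameter: attaching a path of $\lceil\sqrt n\rceil$ nodes to a clique leaves $\bar d$ bounded.

## V. Conclusion

For continuous i.i.d. data with a known distribution, the best possible approach to the ideal-world benchmark of maximum and top-$K$ consensus has order $\bar d\ln n/T$, once $T\ge308KD$ and $K\le n/2$. Without knowledge of the distribution, approaching the benchmark for the maximum takes exponentially many rounds in the precision. We have not determined the leading constant, the top-$K$ trade-off for budgets below order $KD$, or the least leakage of fast distribution-free algorithms.

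## Appendix A. Proof of Lemma 1

We recall the rectangle property of protocols (see, e.g., [9]). The *local history* of node $i$ consists of the public randomness and the messages that $i$ has sent and received. Once the public randomness and the received messages are fixed, the sent messages depend only on $(S_i,R_i)$. Each round therefore constrains these pairs separately. For independent values, induction on the rounds gives the following.

**(R)** Given the transcript so far, the pairs $(S_i,R_i)$ are independent. The conditional law of each pair depends only on the law of $S_i$ and the local history of $i$. Hence, in each round, the nodes draw their messages independently, from kernels that depend only on these two objects.

Each value of $W$ defines a product set, so the values are independent given $W$. This gives $I(S_j;V\mid W)=0$, and (R) gives $I(S_j;V\mid W,\Pi)=0$. Expanding $I(S_j;\Pi,V\mid W)$ in both orders proves the first claim. The second follows from the chain rule with $V=\{S_k,R_k\}_{k\in\mathcal V_c}$. ∎

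## Appendix B. The schedule of a randomized algorithm

### A. A capped divergence

Fix $\kappa\ge1$ and put $\lambda=1+\ln\kappa$, so that $1\le\lambda\le\kappa$. Define
$$\psi(u)=\begin{cases}u\,(1+\ln(\kappa/u)),&0\le u\le\kappa,\\ \kappa,&u>\kappa .\end{cases}$$
This function is concave and nondecreasing, with $\psi(0)=0$ and $\psi(1)=\lambda$. Let
$$\Delta(P\|Q)=\lambda-\mathbb E_Q\,\psi(dP/dQ),$$
where $dP/dQ$ is the density of the absolutely continuous part of $P$. Jensen's inequality gives $\Delta\ge0$.

**Lemma 2.**

1. *For all probability measures $P,Q,R$, we have $\Delta(P\|Q)\le2\,\mathrm{KL}(P\|R)+7\kappa\,\mathrm{KL}(Q\|R)$.*
2. *If $\kappa=1$, then $\Delta(P\|Q)\le\mathrm{TV}(P,Q)$.*
3. *If $L\ge0$ and $\mathbb EL\le u$, then $\gamma=\psi(u)-\mathbb E\psi(L)$ is nonnegative and $\operatorname{Var}\psi(L)\le4\kappa\gamma$.*

*Proof.* 1) We may assume that $P$ and $Q$ have densities $u$ and $v$ with respect to $R$. Then $\Delta(P\|Q)=\mathbb E_Rg$, where
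$$g=u\ln\kappa+v-v\psi(u/v)$$
and the last term is zero when $v=0$. Let $\phi(u)=u\ln u-u+1$. It satisfies $us\le\phi(u)+e^s-1$ for all real $s$, and $\phi(v)\ge(v-1)^2/(2\max\{1,v\})$.

Suppose that $v\ge1/2$. Since $\psi(w)\ge w(1+\ln(\kappa/w))$ for all $w$,
$$g\le\phi(u)+v-1-u\ln v\le2\phi(u)+\frac{(v-1)^2}{v}\le2\phi(u)+4\phi(v).$$
If $v<1/2$, then $\phi(v)>1/7$, and
$$g\le u\ln\kappa+v\le\phi(u)+\kappa\le\phi(u)+7\kappa\phi(v).$$
Integrating proves the claim.

2) For $\kappa=1$ we have $\psi(u)\ge\min\{u,1\}$.

3) Jensen's inequality gives $\gamma\ge0$. The function $\psi^2+2\kappa\psi$ is nondecreasing and concave. Indeed, it is constant beyond $\kappa$, and on $(0,\kappa)$ its second derivative at $w$ is at most $2\ln^2(\kappa/w)-2\kappa/w\le0$. Jensen's inequality now gives $\mathbb E\psi(L)^2\le\psi(u)^2+2\kappa\gamma$. Subtract $(\psi(u)-\gamma)^2$ and use $\psi\le\kappa$. ∎

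### B. Construction of the schedule

Fix a horizon $t_*$, a *background* distribution for each node, and a set $\mathcal X$ of *high* values. We consider three kinds of execution.

- Under $P_0$, all values are drawn independently from their backgrounds.
- Under $P_{ix}$, node $i$ instead holds $x\in\mathcal X$.
- Under $P_{ix,jy}$, node $i$ holds $x$ and node $j$ holds $y$.

Inside a divergence, these symbols denote the laws of the transcript up to round $t_*$. Put
$$\Delta_{ij}(x,y)=\Delta(P_{ix,jy}\|P_{ix}).$$

Let $E_k$ be an event determined by the view of node $k$ after round $t_*$. It will stand for "$k$ reports that there is no high value". Let $A,B$ be disjoint sets of at least $\kappa^2$ nodes each, and let $d=d(A,B)$. Fix $k\in B$ and $k'\in A$, and define
$$\alpha(x)=P_0(E_k^c)+P_0(E_{k'}^c)+\frac8{|A|}\sum_{i\in A}P_{ix}(E_k)+\frac8{|B|}\sum_{j\in B}P_{jx}(E_{k'}),$$
$$\beta(x,y)=\frac1{|A||B|}\sum_{i\in A,\,j\in B}\big(\Delta_{ij}(x,y)+\Delta_{ji}(x,y)\big).$$
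Thus $\alpha$ measures error and $\beta$ measures leakage.

**Lemma 3 (Schedule).** *For $0<\varepsilon\le1/4$ there is a random map $\sigma:\mathcal X\to\{2,\dots,2t_*\}\cup\{\bot\}$ such that, for all $x,y\in\mathcal X$,*
$$\Pr(\sigma(x)=\bot)\le128\varepsilon+\alpha(x),\tag{2}$$
$$\Pr\big(\sigma(x),\sigma(y)\ne\bot,\ \ \sigma(y)<\sigma(x)+2d\big)\le\frac{8\beta(x,y)}{\varepsilon\lambda}.\tag{3}$$

*Proof.* The map will be a function of a transcript drawn from $P_0$.

*Step 1: likelihood ratios.* Consider the round-$t$ kernel of node $i$ when it holds $x$. Let $\ell_{ix}(t)$ be the density of its absolutely continuous part with respect to the background kernel, evaluated at the messages sent. We choose jointly measurable versions. Put
$$L_{ix}(t)=\prod_{1\le u\le t}\ell_{ix}(u),$$
with $L_{ix}(t)=1$ for $t\le0$. By (R), under $P_0$ and given the past, the factors $\ell_{ix}(t)$ of different nodes are independent and have mean at most 1.

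For $j\ne i$ we have $dP_{ix,jy}/dP_{ix}=L_{jy}(t_*)$. Indeed, only the kernels of $j$ differ, and their singular parts are carried by a $P_{ix}$-null set. Likewise $dP_{ix}/dP_0=L_{ix}(t_*)$.

Let $\gamma_{jy}(t)\ge0$ be the expected decrease of $\psi(L_{jy})$ in round $t$ under the background kernel of $j$. It is a function of the local history of $j$ before round $t$. Telescoping gives
$$\Delta_{ij}(x,y)=\sum_{t=1}^{t_*}\mathbb E_{ix}\,\gamma_{jy}(t).$$

*Step 2: delay.* Let $i\in A$ and $j\in B$, and fix $t$. Consider a hybrid execution in which $i$ uses its kernels for $x$ through round $t-d$, and its background kernels afterwards. Couple it with $P_{ix}$ by sampling all kernels from the same random seeds.

By induction on the rounds, a node at distance $r$ from $i$ sends the same messages in both executions through round $t-d+r$. The local history of $j$ before round $t$ is therefore the same in both. The hybrid law dominates the measure $L_{ix}(t-d)\,P_0$, so
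$$\mathbb E_{ix}\,\gamma_{jy}(t)\ge\mathbb E_0\big[L_{ix}(t-d)\,\gamma_{jy}(t)\big].$$
Write $L_{Ax}$ and $\gamma_{Ax}$ for the averages over $i\in A$, and similarly for $B$. Averaging, and adding the symmetric bound, yields
$$\beta(x,y)\ge\mathbb E_0\sum_{t=1}^{t_*}\big(L_{Ax}(t-d)\,\gamma_{By}(t)+L_{Bx}(t-d)\,\gamma_{Ay}(t)\big).\tag{4}$$

*Step 3: excluding a value requires evidence.* Let $\Gamma_{Ax}(t)=\sum_{u\le t}\gamma_{Ax}(u)$. Let $\sigma_A(x)$ be the first $t\le t_*$ with $\Gamma_{Ax}(t)>\varepsilon\lambda$, or $\infty$ if there is none. Under $P_0$,
$$\frac1{|A|}\sum_{i\in A}\psi(L_{ix}(t))=\lambda-\Gamma_{Ax}(t)+M(t),\tag{5}$$
where $M$ is a martingale with $M(0)=0$. By conditional independence and Lemma 2(3), its increment in round $t$ has conditional variance at most
$$\frac{4\kappa\,\gamma_{Ax}(t)}{|A|}\le\frac{4\gamma_{Ax}(t)}{\lambda}.$$

The event $\{t<\sigma_A(x)\}$ is determined before round $t$. Hence $M$, stopped just before $\sigma_A(x)$, is a martingale with second moment at most $4\varepsilon$. By Doob's maximal inequality, it stays in $[-\lambda/4,\lambda/4]$ except with probability at most $64\varepsilon$.

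When it stays in this interval, (5) is at least $\lambda/2$ for all $t<\sigma_A(x)$. On the other hand, $\psi(1/8)=(\lambda+\ln8)/8<\lambda/2$. Concavity and monotonicity of $\psi$ then give
$$L_{Ax}(t)>1/8\quad\text{for all }t\le t_*\text{ with }t<\sigma_A(x).\tag{6}$$

*Step 4: accuracy requires exclusion.* For $i\in A$ we have $i\ne k$. By (R), the probability of $E_k$ given the transcript is the same under $P_0$ and $P_{ix}$. Hence
$$\mathbb E_0[L_{ix}(t_*)\mathbf 1_{E_k}]\le P_{ix}(E_k).$$
Markov's inequality gives
$$P_0\big(L_{Ax}(t_*)>1/8\big)\le P_0(E_k^c)+\frac8{|A|}\sum_{i\in A}P_{ix}(E_k).$$
If (6) holds and $L_{Ax}(t_*)\le1/8$, then $\sigma_A(x)\le t_*$.

*Step 5: the schedule.* If both conditions in the last sentence hold for $A$ and for $B$, set $\sigma(x)=\sigma_A(x)+\sigma_B(x)$. Otherwise set $\sigma(x)=\bot$. Steps 3 and 4 prove (2).

On the event in (3), either $\sigma_B(y)<\sigma_A(x)+d$ or $\sigma_A(y)<\sigma_B(x)+d$. In the first case, (6) gives $L_{Ax}(t-d)>1/8$ for all $t\le\sigma_B(y)$. The sum in (4) is then at least
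$$\Gamma_{By}(\sigma_B(y))/8>\varepsilon\lambda/8.$$
The second case is symmetric. All terms in (4) are nonnegative, so Markov's inequality proves (3). ∎

## Appendix C. Proofs of Theorem 1 and Corollary 1

To obtain the product of $\bar d$ and $\ln n$, we need groups that are both large and far apart.

**Lemma 4.** *There are an integer $m$ with $cn^{1/4}\le m\le n/2$ and a random set $A$ of $m$ nodes such that $\Pr(i\in A)\le8m/n$ for all $i$, and an independent copy $B$ satisfies $\mathbb E\,d(A,B)\ge\bar d/128$.*

*Proof.* If $n$ is below a suitable absolute constant, take a uniformly random singleton. Otherwise let $m=\lceil n^{1/4}\rceil$.

Let $r$ be the least radius of a closed ball containing at least $n/2$ nodes, and let $o$ be its center. Put $\rho_i=d(o,i)$, with mean $\bar\rho$ and maximum $\rho_{\max}$. The triangle inequality gives $\bar d\le2\bar\rho$.

*Case 1: $\bar\rho\ge4r$.* Sort the nodes by decreasing $\rho_i$ and cut the list into blocks of size $m$, discarding the remainder. Let $\mu_l$ be the least $\rho_i$ in block $l$. For each node after the first block, $\rho_i$ is at most the $\mu_l$ of the preceding block. Hence
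$$m\sum_l\mu_l\ge n\bar\rho-m\rho_{\max}.$$
By connectivity,
$$n\bar\rho\ge\max\{n-1,\ \rho_{\max}^2/2\}\ge\rho_{\max}\sqrt{(n-1)/2}\ge2m\rho_{\max}.$$
The mean of the $\mu_l$ is therefore at least $\bar\rho/2$.

With probability $1/2$ each, let $A$ be a uniform block or a uniform $m$-subset of the ball. Then $\Pr(i\in A)\le2m/n$ and
$$\mathbb E\,d(A,B)\ge\tfrac12(\bar\rho/2-r)\ge\bar d/16.$$

*Case 2: $\bar\rho<4r$.* Now $\bar d<8r$. Remove disjoint $m$-sets with pairwise distances at most $r/4$ for as long as possible, and call the remaining set $\mathcal R$. Every ball of radius $r/8$ contains fewer than $m$ nodes of $\mathcal R$.

If $|\mathcal R|\ge n/8$, let $A$ be a uniform $m$-subset of $\mathcal R$. A union bound gives $\Pr(d(A,B)\le r/8)\le m^3/|\mathcal R|\le1/2$. Thus $\mathbb E\,d(A,B)\ge r/16$.

Otherwise let $A$ be a uniformly chosen removed set. By minimality of $r$, each node has more than $n/2$ nodes at distance at least $r$, and at least $3n/8$ of these lie in removed sets. Hence $d(A,B)\ge r/2$ with probability at least $3/8$.

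In both subcases $\Pr(i\in A)\le8m/n$ and $\mathbb E\,d(A,B)\ge\bar d/128$. ∎

### A. Proof of Theorem 1

Take $m$ from Lemma 4 and $\kappa^2=\lceil m/8\rceil$. Then $\lambda\ge c\ln n$ and $\kappa\le n/2$.

*Step 1: reduction to a maximum.* Condition on $W'$, the $K-1$ largest values and their holders. Let $\Lambda(W')$ be the conditional excess leakage, so that $\Lambda=\mathbb E\Lambda(W')$. Call the other $N=n-K+1\ge n/2+1$ nodes active. Their values are i.i.d. with a continuous distribution function $F'$.

We describe an active value by $U_i=N(1-F'(S_i))$, which is uniform on $[0,N]$. Smaller $U_i$ means larger $S_i$. Take $\mathcal X=[0,1]$. The background is uniform on $(1,N]$ for active nodes, and is the fixed value for the others. For distinct active $i,j$, put
$$w_{ij}=\iint_{0<x<y<1}\Delta_{ij}(x,y)\,dx\,dy,$$
and put $w_{ij}=0$ for all other pairs.

*Step 2: comparison with mutual information.* For active $j$, apply Lemma 1 with $V$ recording which of the other active nodes hold high values. Keep only the outcomes in which some $i\ne j$ has the smallest value $U_i=x\le1$ and no active node outside $\{i,j\}$ is high.

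On such an outcome, $U_j$ is uniform on $(x,N]$. Let $R_{ijx}$ be the corresponding mixture of the laws $P_{ix,jy}$. Truncating the transcript at $t_*$ can only reduce information, so
$$\Lambda_j(W')\ge\frac{(1-1/N)^{N-2}}{N^2}\sum_{\text{active }i\ne j}\int_0^1\!\!\int_x^N\mathrm{KL}(P_{ix,jy}\|R_{ijx})\,dy\,dx .$$
By convexity, the part of the inner integral with $y>1$ is at least $(N-1)\,\mathrm{KL}(P_{ix}\|R_{ijx})$. Since $\kappa\le N-1$, Lemma 2(1) shows that the double integral is at least $w_{ij}/7$. Using $(1-1/N)^{N-2}\ge1/e$, we obtain
$$\sum_{i,j}w_{ij}\le20\,n^2\Lambda(W').\tag{7}$$

*Step 3: counting conflicts.* Let $A,B$ be disjoint sets of at least $\kappa^2$ active nodes each, and suppose that
$$\int_0^1\alpha(x)\,dx\le1/8.\tag{8}$$
Apply Lemma 3 with $\varepsilon=2^{-10}$. The measure $\mu$ of $\{x:\sigma(x)\ne\bot\}$ has mean at least $3/4$, so $\mathbb E\mu^2\ge1/2$.

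Split $\{2,\dots,2t_*\}$ into at most $(t_*+d)/d$ runs of at most $2d$ consecutive integers. By Cauchy–Schwarz, the pairs $x<y$ that $\sigma$ maps into a common run have measure at least $\mu^2d/(2(t_*+d))$. Each such pair satisfies the event in (3). Integrating (3) gives
$$\sum_{i\in A,\,j\in B}(w_{ij}+w_{ji})\ge2^{-15}\lambda\,|A||B|\,\frac{d(A,B)}{t_*+D}.\tag{9}$$

*Step 4: verifying (8).* For an exact algorithm, take $t_*=\lceil2^{10}T\rceil$. Let $E_k$ be the event that $k$ has halted by round $t_*$ and its $K$-th output is not high. Then $P_{ix}(E_k)=0$ for almost every $x$.

Call $W'$ *fast* if $\mathbb E[\tau\mid W']\le16T$. This has probability at least $15/16$. The event that no active value is high has probability $(1-1/N)^N\ge1/4$. For fast $W'$ we thus have $\mathbb E_0\tau\le64T$ and $P_0(E_k^c)\le1/16$, which gives (8).

For a coarsely accurate algorithm, $W'$ is empty and we call it fast. Take $t_*=T$, and let $E_k$ be the event that the output of $k$ is at most $\theta$. Then $P_0(E_k^c)\le4/500$. Given that $i$ is the maximizer, it is the only high node with probability $(1-1/n)^{n-1}\ge1/e$. Hence $\int_0^1P_{ix}(E_k)\,dx\le e/500$. Now (8) follows from $(8+16e)/500<1/8$.

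*Step 5: averaging.* Fix disjoint $m$-sets $A,B$, and let $A',B'$ be their active parts. The active set is a uniformly random $N$-set. The ratio $|A'||B'|/m^2$ therefore lies in $[0,1]$ and has mean
$$\frac{N(N-1)}{n(n-1)}\ge\frac14 .$$
So it is at least $1/8$ with probability at least $1/8$, and in that case $|A'|,|B'|\ge\kappa^2$. With probability at least $1/16$, this happens and $W'$ is fast. Applying (9) to $A',B'$ gives
$$\mathbb E_{W'}\sum_{i\in A,\,j\in B}(w_{ij}+w_{ji})\ge2^{-22}\lambda m^2\,\frac{d(A,B)}{t_*+D}.$$
This also holds when $A$ and $B$ intersect, because then $d(A,B)=0$.

Now draw $A$ and $B$ as in Lemma 4. By (7), the mean of the left side is at most
$$2(8m/n)^2\cdot20n^2\Lambda=2560\,m^2\Lambda.$$
The mean of the right side is at least $2^{-29}\lambda m^2\bar d/(t_*+D)$. Since $\lambda\ge c\ln n$ and $t_*+D\le2^{10}(T+D)$, the theorem follows. ∎

### B. Proof of Corollary 1

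Use the setting above with $K=1$, $\kappa=1$ and $t_*=T$. Let $\mathcal M$ be the event that a non-maximizer broadcasts its value.

Outside $\mathcal M$, the transcript equals that of the run in which all non-maximal values are replaced by $-\infty$. Comparing both laws with this run and using Lemma 2(2), we get, for $x<y$,
$$\Delta_{ij}(x,y)\le P_{ix,jy}(\mathcal M)+P_{ix}(\mathcal M).$$
Integrate and sum over $i\ne j$. The first term gives at most $en^2$ times the probability that $\mathcal M$ occurs with exactly two high values. The second gives at most $en^2$ times the probability that it occurs with exactly one. Thus $\sum w_{ij}\le en^2\Pr(\mathcal M)$.

Applying (9) to singletons gives
$$\sum_{i,j} w_{ij}\ge2^{-16}\,\frac{n(n-1)\bar d}{T+D},$$
which proves the first claim.

Given $W$, the value of a non-maximizer has no atoms. Yet for some $j$, with positive probability, $j$ is a non-maximizer and $S_j$ is one of the finitely many broadcast numbers. This event would be null if $S_j$ and $\Pi$ were independent given $W$. Hence $\Lambda_j=\infty$. ∎

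## Appendix D. Proofs of Theorem 2 and Corollary 2

Let the background value be $0$, and take $\mathcal X=\{1,\dots,2^b-1\}$ and $t_*=T$. Let $E_k$ be the event that $k$ outputs $0$, so that $\alpha(x)\le18\delta$. Choose disjoint sets $A,B$ of size $m=\lfloor n/2\rfloor\ge n/3$, and put $\kappa=\sqrt m$. Then $\lambda\ge\frac12\ln n$. None of these choices depends on $F$.

*Step 1: every pair has small leakage.* Fix $x>y\ge1$. Let $F$ give mass $1/(2n)$ to each of $x$ and $y$, and the remaining mass to $0$. Apply Lemma 1 with $V=\{S_k\}_{k\ne j}$. Keep the outcomes in which $i$ alone holds $x$ and all nodes outside $\{i,j\}$ hold $0$. With $R_{ij}$ denoting the conditional law of the transcript,
$$\Lambda_j\ge\frac{(1-1/n)^{n-2}}{2n}\sum_{i\ne j}\left[\frac{\mathrm{KL}(P_{ix,jy}\|R_{ij})}{2n}+\frac{n-1}{n}\,\mathrm{KL}(P_{ix}\|R_{ij})\right].$$
Lemma 2(1) gives $\sum_{i\ne j}\Delta_{ij}(x,y)\le28e\,n^2\Lambda$. Therefore
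$$\beta(x,y)\le252e\,\delta\ln n\le1400\,\delta\lambda.$$
In the setting of Corollary 2 we have $\kappa=\lambda=1$, and Lemma 2(2) gives $\beta(x,y)\le2\delta$ directly.

*Step 2: the schedule encodes the order.* Apply Lemma 3 with $\varepsilon=\sqrt\delta$ and replace $\bot$ by $1$. We obtain a single random map $\sigma:\mathcal X\to\{1,\dots,2T\}$ such that
$$\Pr(\sigma(x)<\sigma(y))\ge1-\zeta\quad\text{for all }x>y,\qquad\zeta=12000\sqrt\delta.$$
Choose $\delta_0$ so that $\zeta\le1/2$.

*Step 3: decoding.* We finish with the bitwise argument for one-way comparison (cf. [11]). Let $X$ be a uniform $(b-1)$-bit integer, independent of $\sigma$, with bits $X_1,X_2,\dots$ listed from the most significant. Let $X^{[l]}$ be the integer with bits $X_1,\dots,X_{l-1},1,0,\dots,0$.

The numbers $2X+1$ and $2X^{[l]}$ are distinct elements of $\mathcal X$, and the first is larger exactly when $X_l=1$. Given $\sigma$ and the preceding bits, $\sigma(2X+1)$ thus determines $X_l$ with error probability at most $\zeta$. The chain rule and Fano's inequality give
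$$\log_2(2T)\ge(b-1)(1-H_2(\zeta)),$$
which implies (1). ∎

## Appendix E. Proofs of Theorems 3 and 4

Consider one execution of $\mathrm{Next}(a,h)$ with $h\le1/2$ and $N\ge n/2+1$ active nodes. Given the values and holders found earlier, the differences $Y_j-a$ of the active nodes are i.i.d. exponential with mean $n$. Let $x$ be the smallest active $Y$-value, $i$ its holder, and $I_{k_*}$ its window.

*Correctness.* Each sweep selects the first remaining window that is flagged. By induction, Resolve is called on $I$ only when no active value lies to the left of $I$. Every active node with a value in $I$ flags it. Hence the only value that can be announced is $x$, and an interval containing $x$ is never declared empty. Termination follows from the next estimate.

*Running time.* The execution takes at most $k_*+3DQ$ rounds, where $Q$ counts all calls of Resolve, including recursive ones. Also $\mathbb Ek_*\le1+2/h$.

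Condition on the data, and call an interval *void* if it contains no active value. A void interval is flagged with probability at most $nq\le1/2$, and is split with probability at most $(nq)^2/2\le1/8$. A call on a void interval thus starts a branching process with mean offspring at most $1/4$ and expected size at most $4/3$. Each of the $k_*-1$ void windows before $I_{k_*}$ contributes, in expectation, at most
$$nq+\tfrac43(nq)^2\le1/D$$
calls.

The calls on intervals containing $x$ form a nested chain. The gap from $x$ to the next active value is exponential with mean at least 1. The interval at depth $l\ge0$ therefore contains a second active value with probability at most $h2^{-l}$, and the expected number of such intervals is at most $2h\le1$. Below them, the chain continues with probability at most $nq\le1/2$ at each step. Its expected length is thus at most 3.

Each call in the chain has at most one void child, so $I_{k_*}$ contributes at most $3(1+4/3)=7$ calls in expectation. The expected time is at most
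$$1+\frac2h+3D\Big(\frac{2}{hD}+7\Big)\le\frac8h+22D.$$
For top-$K$ aggregation, sum this over the stages and use $\sum_s1/h_s\le\pi^2/(6h)+2K$. The result is at most $14/h+38KD$.

*What a node reveals.* Let $j\ne i$ be active. If a sweep reaches the round for $I_{k_*}$, then node $i$ sends an alarm no later than that round, either its own or a relayed one. Hence $j$ examines no window after $I_{k_*+d(i,j)-1}$.

Let $\mathcal I_j$ consist of the windows $I_{k_*},\dots,I_{k_*+d(i,j)-1}$ and the proper dyadic subintervals of $I_{k_*}$ that contain $x$. This family is determined by $W$. Its lengths sum to $(d(i,j)+1)h$, and all its members lie to the left of $x+Dh$.

Every other interval that $j$ examines lies to the left of $x$, so its flag there equals its coin. Moreover, suppose that $j$ is the only node to flag an interval in Resolve. That interval does not contain $x$, so it lies to the left of $x$ and $j$ answers "empty".

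*Excess leakage.* Condition on $W$, and let $j$ be outside the top $K$. The other nodes contribute nothing to $\Lambda$, since $W$ contains their values. Let $\Phi_j$ collect the flags of $j$ on the families $\mathcal I_j$ of all stages.

By the preceding paragraphs, $\Pi$ is a function of $\Phi_j$, the remaining coins of $j$, and the values and coins of the other nodes. Given $W$, these last objects are independent of $(Y_j,\Phi_j)$. Hence $\Lambda_j\le I(Y_j;\Phi_j\mid W)$.

Mutual information is at most the mean relative entropy to any fixed reference law. As the reference, take independent Bernoulli$(q)$ flags. Given $Y_j$, each interval containing $Y_j$ contributes $\ln(1/q)$, and the others contribute zero.

Write $x_s$ and $i_s$ for the value and holder found in stage $s$. Given $W$, the variable $Y_j$ exceeds $x_K$ and has density at most $1/n$. Therefore
$$\Lambda\le\ln(2nD)\sum_{s=1}^K\mathbb E\Big[\mathbf 1\{x_K-x_s\le Dh_s\}\sum_{j\ne i_s}\frac{(d(i_s,j)+1)h_s}{n}\Big].$$
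The holder $i_s$ is uniform and independent of the order statistics, so
$$\Lambda\le(\bar d+1)\ln(2nD)\sum_{s=1}^Kh_s\Pr(x_K-x_s\le Dh_s).\tag{10}$$
For $K=1$ this completes the proof of Theorem 3.

For Theorem 4, let $k=K-s\ge1$. The gap $x_K-x_s$ is a sum of $k$ independent exponential variables with rates at most 1. Moreover,
$$Dh_s\le(k+1)KDh\le2k/11.$$
Hence
$$\Pr(x_K-x_s\le Dh_s)\le\frac{(2k/11)^k}{k!}\le(2e/11)^k\le2^{-k}.$$
The sum in (10) is thus at most $h\sum_{k\ge0}(k+1)^22^{-k}=12h$, which proves Theorem 4. ∎
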